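# Polynomial-Time Likelihoods for Typical Data in Sequence Evolution Models with Diffuse Site-Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a sequence of length $n$ evolves into another in time $T$ when the rates at each site depend on a bounded number of contacts in a structure of fixed dimension, such as a folded protein. Published efficiency guarantees for this likelihood allow only $O(\sqrt n)$ observed mutations. We remove that limit, for any fixed $T$ and any fixed total strength of dependence, under two restrictions. First, the dependence is diffuse: the rates are smooth functions of additive fields, and each single contact contributes less than a small threshold that does not depend on $n$. Second, the descendant sequence lies outside an exceptional set of model probability $\eta$. Then $n^3\epsilon^{-2}(n/\epsilon\eta)^{o(1)}$ single-site Gibbs updates suffice to approximate the likelihood to relative error $\epsilon$. For polynomially small $\eta$, the Gibbs sampler on substitution histories mixes from a warm start in $n^{1+o(1)}$ updates. The proof rests on a finite-size criterion that involves only typical boundary conditions.

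## 1. Introduction

### 1.1 Problem

Let $\mathscr A$ be an alphabet of $a$ letters. A sequence $\mathbf x\in\mathscr A^n$ evolves by single substitutions, with site $i$ changing to the letter $b\ne x_i$ at rate

$$
\gamma_i(b;x_i,t)\,\phi_i\big(b;x_i,h_i(\mathbf x)\big),\qquad h_i(\mathbf x)=\sum_{j\ne i}J_{ij}(x_j)\in\mathbb R^d. \tag{1}
$$

Here $\gamma_i$ is a context-free rate, and the multiplier $\phi_i>0$ responds to the *field* $h_i$ produced by the other sites. Taking $\phi_i\equiv1$ gives an independent site model (ISM). The structure-dependent protein models of [18, 19] have the form (1), with $J_{ij}(x_j)$ listing the contact energies between $x_j$ and each letter that could occupy site $i$. Likelihood-based inference under such a dependent site model (DSM) requires

$$
p_T(\mathbf y\mid\mathbf x)=\Pr(\mathbf x_T=\mathbf y\mid\mathbf x_0=\mathbf x). \tag{2}
$$

This probability does not factor over sites. The usual remedy is to sample the unobserved substitution histories by Markov chain Monte Carlo, one site at a time [8, 10, 18, 19].

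Mathews and Schmidler [14] gave finite-sample guarantees for approximating (2). Let $r$ be the number of sites at which $\mathbf x$ and $\mathbf y$ differ. If $r\le\sqrt n$ and $T=O(r/n)$, importance sampling from an ISM needs at most $e^{O(r)}\epsilon^{-2}$ samples. Their sequential Monte Carlo algorithm [15] works in the same regime, and replaces $r$ in the exponent by the size of the largest cluster of interacting mutations. They ask in [14] whether the restriction on $r$ can be relaxed. It forces $T\to0$, whereas at a fixed divergence time $r$ is typically proportional to $n$.

We give a polynomial bound at every fixed $T$, for data that are typical of the model and for contact structures of fixed dimension. The context as a whole may change a rate by an arbitrarily large constant factor. What must be small is the effect of each individual contact, and the required smallness does not depend on $n$. We know of no published polynomial bound in this regime. For related mean-field epidemic models, Rimella et al. [17] prove consistency of an estimator based on a factorized surrogate likelihood, which is a different goal from approximating the likelihood itself.

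Two difficulties arise. The total influence on a site is large, so contraction arguments of Dobrushin type do not apply. Also, a long sequence contains many locally atypical regions, so no estimate that requires regularity everywhere can be used. We overcome the first difficulty by using the fact that influence only travels forward in time. We overcome the second with a coupling that needs control only of typical boundary conditions.

Several tools come from earlier work.

- The Bochner identity is that of Boudou, Caputo, Dai Pra and Posta [3]. See [22] for a recent application of this method to weak pairwise couplings.
- Chaining warm starts by weak Poincaré inequalities follows El Alaoui et al. [6] and Huang et al. [9].
- We use the standard coupling to a mean-field process [20]. We also use the Nishimori principle [23]: averaged over the data, a posterior sample has the prior law.
- Finite-size criteria [13], their versions for disordered systems [5, 6], disagreement percolation [2] and cutwidth bounds [1] are well established. Those criteria control worst-case boundary conditions, which we cannot do here.

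To our knowledge, the main new steps are Lemmas 7 and 8. The first shows that revealing data creates almost no metastable mass. The second is the coupling just mentioned.

Section 2 fixes notation and describes the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits. Appendix A contains moment and concentration bounds, and Appendix B proves the Bochner inequality.

## 2. Background and Notation

### 2.1 Notation

Throughout, $n\ge2$, and the rates $\gamma_i\in[0,\Lambda]$ are piecewise constant in $t$. The function $\log\phi_i$ and its first three derivatives in $h$ are bounded by $\Lambda$. Only a compact set of fields is attainable, so any smooth positive multiplier can be modified to meet such a bound. We put $J_{ii}=0$.

Fix $\mathbf x$. Let $\omega_i:[0,T]\to\mathscr A$ be the history of site $i$, and let $P$ be the law of $\omega=(\omega_1,\dots,\omega_n)$. For a single-site history $u$, let $w(u)$ be one plus its number of jumps. We write $h_i(t)=\sum_jJ_{ij}(\omega_j(t-))$.

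We construct $\omega$ from independent Poisson clocks. For each site and letter, a clock rings at rate $\Lambda e^{\Lambda}$, and a uniform mark decides whether the substitution is accepted. If site $i$ has $n_i$ rings, then $w(\omega_i)\le1+n_i$.

The *mean-field ISM* $\mu=\bigotimes_i\mu_i$ is obtained by replacing $h_i$ in (1) with the deterministic function $\bar h_i(t)=\sum_j\mu_j[J_{ij}(\omega_j(t))]$. It is well defined because its forward equations form a Lipschitz system. It is used only in the proofs. For a field $h(\cdot)$, define

$$
\begin{aligned}
\ell_i(u,h)={}&\sum_{t:\,u(t)\ne u(t-)}\log\frac{\phi_i(u(t);u(t-),h(t))}{\phi_i(u(t);u(t-),\bar h_i(t))}\\
&-\int_0^T\sum_{b\ne u(t)}\gamma_i(b;u(t),t)\big[\phi_i(b;u(t),h(t))-\phi_i(b;u(t),\bar h_i(t))\big]\,dt .
\end{aligned}\tag{3}
$$

Comparing path densities gives

$$
\frac{dP}{d\mu}=e^{W},\qquad W(\omega)=\sum_i\ell_i(\omega_i,h_i). \tag{4}
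$$

With the supremum norm on $h$, the function $\ell_i(u,\cdot)$ and its first three derivatives are bounded by a constant times $w(u)$.

For sets of sites $O$ and $U$, let $\pi_{O,U}$ be the conditional law of $\omega$ given the *endpoints* $\omega_i(T)$, $i\in O$, and the *whole histories* $\omega_i$, $i\in U$. It is a random measure, and we use the version given by (4). Let $\mu_i^\circ$ be $\mu_i$ conditioned on its observed endpoint if $i\in O$, and $\mu_i$ otherwise. For $i\notin U$, let $q_i$ be the conditional law of $\omega_i$ given $\omega_{-i}$ under $\pi_{O,U}$, and put $\rho_i=dq_i/d\mu_i^\circ$.

### 2.2 Gibbs Sampling and Sequential Imputation

A *Gibbs update* for $\pi=\pi_{O,U}$ picks a uniform site $i$ and, if $i\notin U$, redraws $\omega_i$ from $q_i$. This can be done exactly by a forward–backward pass with $a\times a$ matrices over the jump times of nearby sites [7, 8]. As in [15], we measure cost by the number of updates. Write

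$$
\partial_if=f-q_if,\qquad \mathcal L=\sum_{i\notin U}\partial_i,\qquad \mathcal E(f)=\sum_{i\notin U}\|\partial_if\|_{L^2(\pi)}^2 .
$$

One update has transition operator $I-\mathcal L/n$.

Given $\mathbf y$, let $\pi_m$ be $P$ conditioned on $\omega_i(T)=y_i$ for $i\le m$. Put $p_m=\pi_{m-1}(\omega_m(T)=y_m)$, so that $p_T(\mathbf y\mid\mathbf x)=\prod_mp_m$. The following estimator combines sequential imputation [11] with Markov chain moves, as in [16].

**Algorithm 1.** Perform $N$ independent runs. In each run, simulate $\omega\sim P$, and then for $m=1,\dots,n$:

1. Record $R_m=P(\omega_m(T)=y_m\mid\omega_{-m})$.
2. Redraw $\omega_m$ given $\omega_{-m}$ and $\omega_m(T)=y_m$.
3. Apply $M$ Gibbs updates for $\pi_m$.

Return $\hat p=\prod_m\bar R_m$, where $\bar R_m$ is the average of $R_m$ over the runs.

## 3. Main Results

Let $\alpha_{ij}=\max_b|J_{ij}(b)|$ be the influence of site $j$ on site $i$.

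**Assumption 1.** Every row sum and column sum of $(\alpha_{ij})$ is at most $\beta$, and every entry is at most $\delta$.

**Assumption 2.** The sites are placed in cells indexed by $\mathbb Z^D$, with at most $k$ sites per cell. We have $\alpha_{ij}=0$ unless the cells of $i$ and $j$ are at $\ell^\infty$ distance at most one.

For a protein, $D=3$ and a cell is a cube whose side is the contact range. We assume no reversibility, monotonicity or translation invariance.

For $z\ge2$ write $\tau(z)=z^{C/\log\log(16z)}=z^{o(1)}$, where $C$ depends only on $a,d,D,\Lambda,\beta,T$ and $k$.

**Theorem 1.** *There is $c_0>0$, depending only on $a,d,D,\Lambda,\beta$ and $T$, with the following property. Suppose that Assumptions 1 and 2 hold and*

$$
\delta\le c_0/\log(2k). \tag{5}
$$

*For every $\mathbf x$ and all $\epsilon,\eta\in(0,1)$, put $\tau=\tau(n/\epsilon\eta)$. There are $N\le n\epsilon^{-2}\tau$, $M\le n\tau$ and a set $\mathcal Y\subseteq\mathscr A^n$ with $p_T(\mathcal Y\mid\mathbf x)\ge1-\eta$ such that, for every $\mathbf y\in\mathcal Y$, Algorithm 1 satisfies*

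$$
\Pr\big(|\hat p-p_T(\mathbf y\mid\mathbf x)|\le\epsilon\,p_T(\mathbf y\mid\mathbf x)\big)\ge3/4 .
$$

*The algorithm uses $O(n^3\epsilon^{-2}\tau^2)$ single-site updates.*

The constants $\beta$ and $T$ are arbitrary, and neither $n$ nor $r$ appears in (5). For example, if a fixed total influence is spread over the contacts so that $\delta=O(1/k)$, then (5) holds for every sufficiently large fixed $k$.

The weak dependence on $\eta$ also gives some protection against misspecification. If the law of the data has $\chi^2$-divergence $X$ from the model, then by Cauchy–Schwarz the data fall outside $\mathcal Y$ with probability at most $\sqrt{(1+X)\eta}$.

Theorem 1 follows from a mixing bound for the Gibbs sampler.

**Theorem 2.** *Under the hypotheses of Theorem 1, fix $\mathbf x$, a set of sites $O$ and $\eta\in(0,1)$, and put $\tau=\tau(n/\eta)$. With probability at least $1-\eta$ over the endpoints in $O$, the measure $\pi=\pi_{O,\emptyset}$ satisfies*

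$$
\operatorname{Var}_\pi f\le\tau\,\mathcal E(f)+\eta\qquad\text{for all measurable }f\text{ with }0\le f\le1. \tag{6}
$$

*On this event, start the sampler from any law whose density with respect to $\pi$ is at most $A$. After $M$ updates its total variation distance from $\pi$ is at most $A\,(e^{-M/(n\tau)}+\eta)^{1/2}$.*

Both theorems are derived from a criterion that does not involve $\delta$. Partition $\mathbb Z^D$ into cubes of side $L$ cells, called *blocks*. Distances between blocks are $\ell^\infty$ distances in the lattice of blocks. Let $B^{(j)}$ be the union of the blocks within distance $j$ of $B$. We identify a region with the sites it contains.

**Definition.** For a block $B$, put

$$
\Delta_B^{O,U}=\Big\|\pi_{O,\;U\cup(B^{(1)})^c}(\omega_B\in\cdot)-\pi_{O\cap B^{(1)},\;U\cap B^{(1)}}(\omega_B\in\cdot)\Big\|_{\rm TV}. \tag{7}
$$

The model satisfies the *finite-size condition* $(L,\Delta)$ if $\mathbb E_P\Delta_B^{O,U}\le\Delta$ for all $B$, $O$ and $U$.

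The condition says that the histories beyond the adjacent blocks carry little further information about $B$, on average under the model.

**Theorem 3.** *There are $\Delta_\star>0$, depending only on $D$, and $C_0$, depending only on $a,D,\Lambda$ and $T$, with the following property. Suppose that Assumptions 1 and 2 hold with any $\delta$, and that the finite-size condition $(L,\Delta_\star)$ holds for one $L\ge C_0k$. Then the conclusions of Theorems 1 and 2 hold for the given $\mathbf x$, with the constant in $\tau$ depending also on $L$.*

Any multiplier that depends on a bounded context can be written as in (1) by taking $d$ large. Theorem 3 therefore also applies to strong pairwise dependence, whenever the geometric assumption and the finite-size condition hold.

**Corollary 1.** *Fix a rooted tree of total branch length $T$, with root sequence $\mathbf x$. Theorem 1 holds for the joint probability of the leaf sequences given $\mathbf x$, with $c_0$ and $C$ depending also on the number of leaves.*

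*Proof.* Let the state of a site be a vector with one letter per leaf. Traverse the edges one after another, parents first. While an edge is traversed, the coordinates of the leaves below it are equal and jump together at the rates (1). Stack the fields of the different leaves into one vector. This is again a model of the form (1), and its state at time $T$ is the leaf alignment. Each $\alpha_{ij}$ grows by a factor of at most the square root of the number of leaves. ∎

## 4. Proofs of Main Results

### 4.1 Approach

Section 4.2 treats systems with at most $e^{c/\delta}$ sites. In such a system all fields are close to their mean-field values with high probability. The quadratic part of the log density is then governed by an operator $(I-A)^*(I-A)$, where $A$ acts only forward in time. This operator is bounded below however large $\beta$ and $T$ are. A Bochner inequality then shows that the sampler relaxes quickly, apart from sets in which it is trapped. We show that such sets have negligible mass before any data are seen, and that their mass is almost a supermartingale as data are revealed.

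Section 4.3 applies this to a neighborhood of one block and verifies the finite-size condition. Sections 4.4 and 4.5 prove Theorem 3, which completes the proofs of Theorems 1 and 2.

In Section 4.2 and the appendices, $c$ and $C$ denote positive constants depending only on $a,d,\Lambda,\beta$ and $T$. We often use the following bound, proved in Appendix A.1. It is a version of the moment generating function bound of [14] that allows rates to vanish and to vary in time.

**Lemma 1.** *For each $\lambda\ge0$, we have $\mu_i(e^{\lambda w}\mid\omega_i(T)=b)\le C(\lambda)$ whenever the conditioning event has positive probability.*

### 4.2 Small Systems

This subsection uses only Assumption 1. Put $z_{ij}(v)(t)=J_{ij}(v(t-))-\mu_j[J_{ij}(\omega_j(t))]$, so that $h_i-\bar h_i=\sum_jz_{ij}(\omega_j)$. Let $S_i(u)$ and $H_i(u)$ be the first and second derivatives of $\ell_i(u,\cdot)$ at $\bar h_i$. Define the kernel

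$$
K^\omega_{ij}(u,v)=S_i(u)[z_{ij}(v)]+S_j(v)[z_{ji}(u)]+\sum_lH_l(\omega_l)[z_{li}(u),z_{lj}(v)]. \tag{8}
$$

Let $K$ be the same kernel with each $H_l(\omega_l)$ replaced by its mean under $\mu_l$.

**Lemma 2.** *There is a constant $\lambda_0\in(0,1/4]$ such that $K\le(1-3\lambda_0)I$ as an operator on $\bigoplus_iL^2(\mu_i)$.*

*Proof.* Let $A$ have kernel $A_{ij}(u,v)=S_i(u)[z_{ij}(v)]$. Differentiating the identity $\mu_l(e^{\ell_l(\cdot,h)})=1$ twice gives $\mu_l(H_l[z,z'])=-\mu_l(S_l[z]S_l[z'])$. Hence

$$
K=A+A^*-A^*A=I-(I-A)^*(I-A).
$$

Let $\Pi_t$ be conditional expectation given the history up to time $t$, applied in each component. We have $(Ag)_i=S_i[Z_i]$, where $Z_i(s)=\sum_j\mu_j[z_{ij}(\cdot)(s)\,g_j]$. This satisfies $|Z_i(s)|\le2\sum_j\alpha_{ij}\|\Pi_sg_j\|$.

By (3), $S_i[Z_i]$ is an integral against the compensated jump measure of site $i$. The matrix $(\alpha_{ij})$ has operator norm at most $\beta$, so the Itô isometry gives

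$$
\|\Pi_tAg\|^2\le C\sum_i\int_0^t|Z_i(s)|^2\,ds\le C\int_0^t\|\Pi_sg\|^2\,ds .
$$

Iterating yields $\|A^m\|^2\le(CT)^m/m!$. Thus $\|(I-A)^{-1}\|\le\sum_m\|A^m\|$ is bounded by a constant. ∎

Fix $O$ and a tolerance $\theta>0$. Put $\hat\alpha=\alpha+\alpha^{\mathsf T}+\alpha^{\mathsf T}\alpha$. This matrix is symmetric, with row sums at most $C$ and entries at most $C\delta$. Let $G$ be the set of $\omega$ with the following properties.

- **(G1)** For all $i$, we have $\|h_i-\bar h_i\|_\infty\le\theta$, $\ \delta w(\omega_i)\le\theta$ and $\sum_l\hat\alpha_{il}w(\omega_l)\le C$. Here $C$ does not depend on $\theta$.
- **(G2)** For all $i,b,t$, we have $\big|\sum_l\ell_l'(\omega_l,h_l)[J_{li}(b)\mathbf 1_{(0,t]}]\big|\le\theta$.
- **(G3)** $K^\omega\le(1-\lambda_0)I$ on $\bigoplus_iL^2(\mu_i^\circ)$, with the endpoints in $O$ read from $\omega$.

The next two lemmas are proved in Appendices A.2 and B.

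**Lemma 3.** *$P(G^c)\le C'ne^{-c'/\delta}$, where the constants $c',C'>0$ may also depend on $\theta$.*

**Lemma 4.** *Let $\theta$ be a sufficiently small constant, let $\delta\le\theta$, and let $\pi=\pi_{O,U}$. For $\omega\in G$, $i\notin U$ and every $u$,*

$$
|\log\rho_i(u)|\le C\theta\,w(u)\le w(u). \tag{9}
$$

*Moreover, for $0\le f\le1$,*

$$
\|\mathcal Lf\|^2\ge\tfrac12\lambda_0\,\mathcal E(f)-2n^2\pi(G^c). \tag{10}
$$

Fix such a $\theta$. Put $\zeta=e^{-c_2/\delta}$, where $c_2\le c'/9$ is small enough for Lemma 6 below. For the rest of this subsection assume that $\delta\log(2n)\le c_1$, where $c_1$ is much smaller than $c_2$. Then every factor of the form $Cn^j$ or $C\log(1/\zeta)$ below is at most $\zeta^{-1/1000}$, and $P(G^c)\le\zeta^8$.

Inequality (10) does not exclude several modes separated by $G^c$. We measure this possibility by the *trapped mass*

$$
\mathfrak m(\pi)=\sup\big\{\min(\pi(S),\pi(S^c)):\ \mathcal E(\mathbf 1_S)<\zeta\big\}.
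$$

The supremum may be restricted to a countable generating algebra. It is therefore measurable in the data, and nearly optimal sets can be chosen measurably.

**Lemma 5.** *Suppose that $\pi(G^c)\le\zeta^7$, and let $t=7\lambda_0^{-1}\log(1/\zeta)$. For $0\le f\le1$ and every event $S$,*

$$
\inf_{y\in\mathbb R}\pi|e^{-t\mathcal L}f-y|\le\mathfrak m(\pi)+\zeta/2, \tag{11}
$$

$$
\min(\pi(S),\pi(S^c))\le\mathfrak m(\pi)+C\,\mathcal E(\mathbf 1_S)+\zeta. \tag{12}
$$

*Proof.* Put $f_s=e^{-s\mathcal L}f$. Since $\frac{d}{ds}\mathcal E(f_s)=-2\|\mathcal Lf_s\|^2$, inequality (10) gives $\mathcal E(f_s)\le e^{-\lambda_0s}\mathcal E(f)+\zeta^6$. In particular $\mathcal E(f_t)\le2\zeta^6$.

Let $S_y=\{f_t>y\}$. Cauchy–Schwarz gives $\int_0^1\mathcal E(\mathbf 1_{S_y})\,dy\le\sqrt{n\mathcal E(f_t)}$. So $\mathcal E(\mathbf 1_{S_y})<\zeta$ outside a set of levels of measure at most $\zeta/2$. The left side of (11) equals $\int_0^1\min(\pi(S_y),\pi(S_y^c))\,dy$, which proves (11).

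For $f=\mathbf 1_S$ we have

$$
\pi|f_t-f|=2\langle f,f-f_t\rangle=2\int_0^t\mathcal E(f_{s/2})\,ds\le C\mathcal E(f)+\zeta/2.
$$

Together with (11), this proves (12). ∎

**Lemma 6.** *$\mathfrak m(P)\le\zeta^{1/4}$.*

*Proof.* Obtain $\omega'$ from $\omega$ by resampling the clocks of site $i$. Let $\mathcal D_t$ consist of $i$ and the sites at which the two processes have differed by time $t$. A new site $j$ joins at rate at most $C\sum_{l\in\mathcal D_t}\alpha_{jl}$. The total rate is at most $C|\mathcal D_t|$, so comparison with a Yule process gives $\Pr(|\mathcal D_T|>s)\le e^{-cs}$.

Let $\omega^{(m)}$ equal $\omega'$ on the first $m$ sites to join, and $\omega$ elsewhere. This process is adapted, because the two histories of a site agree until it joins. At each time, each site of $\omega^{(m)}$ follows a predictable choice of $\omega$ or $\omega'$. Hence the ratio $\varrho_{j,b}(t)$ of the rate (1) at $\omega^{(m)}(t-)$ to the actual jump intensity is bounded above and below, and

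$$
\sum_{j,b}(\varrho_{j,b}-1)^2\le C\sum_j\Big(\sum_{l\in\mathcal D_{t-}}\alpha_{jl}\Big)^2\le C\delta|\mathcal D_{t-}|^2 .
$$

By Girsanov's theorem for point processes [4], there is a density $Z$ that multiplies these intensities by $\varrho$. Under the new measure $\omega^{(m)}$ has law $P$. Let $Z'$ be the density that multiplies them by $1/\varrho$ instead. Then $-\log(ZZ')$ is the integral of $\varrho+\varrho^{-1}-2$ against the intensities. So $Z^{-1}\le Z'e^{C\delta s^2}$ on $\{|\mathcal D_T|\le s\}$. By Cauchy–Schwarz, for every event $E$,

$$
\Pr\big(\omega^{(m)}\in E,\ |\mathcal D_T|\le s\big)\le e^{C\delta s^2}\sqrt{P(E)}.
$$

Let $\mathcal E(\mathbf 1_S)<\zeta$ and take $E=\{\max_j|\partial_j\mathbf 1_S|\ge1/2\}$, so that $P(E)\le4\zeta$. Consecutive $\omega^{(m)}$ differ at one site at most. If $\mathbf 1_S(\omega)\ne\mathbf 1_S(\omega')$, one of them therefore lies in $E$. The Efron–Stein inequality for the clocks gives

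$$
\min(P(S),P(S^c))\le2\operatorname{Var}_P\mathbf 1_S\le n\big[e^{-cs}+2(s+1)e^{C\delta s^2}\sqrt\zeta\,\big].
$$

Take $s=\lceil c^{-1}\log(1/\zeta)\rceil$. Since $\delta\log(1/\zeta)=c_2$, we have $e^{C\delta s^2}\le\zeta^{-1/8}$ when $c_2$ is small. ∎

The next lemma controls the effect of one more observation. Its error must be additive, since the lemma will be applied up to $2n$ times.

**Lemma 7.** *Let $\pi=\pi_{O,U}$ satisfy $\pi(G^c)\le\zeta^7$ and $\mathfrak m(\pi)\le\zeta^{1/20}$. Let $i\notin U$, let $Y$ be either $\omega_i(T)$ or $\omega_i$, and put $\pi^y=\pi(\cdot\mid Y=y)$. Then*

$$
\mathbb E_\pi\,\mathfrak m(\pi^Y)\le\mathfrak m(\pi)+\zeta^{1/10}.
$$

*Proof.* We show that the traps of the measures $\pi^y$ lie essentially inside one trap of $\pi$.

*Comparison of measures.* Let $\pi^\times$ be the product of $\mu_i^\circ$ and the law of $\omega_{-i}$ under $\pi$. Then $d\pi/d\pi^\times=\rho_i$. Property (9) depends only on $\omega_{-i}$ and fails with probability at most $\zeta^7$. By Cauchy–Schwarz and Lemma 1, for $0\le F\le1$,

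$$
\pi(F)\le C\sqrt{\pi^\times(F)}+\zeta^7,\qquad \pi^\times(F)\le C\sqrt{\pi(F)}+\zeta^7. \tag{13}
$$

Put $M_y=\mu_i^\circ(e^w\mid Y=y)$. Where (9) holds, $\mu_i^\circ(\rho_i\mid Y=y)$ lies in $[1/M_y,M_y]$. Bayes' formula then gives, for events $E$ depending only on $\omega_{-i}$,

$$
\pi^y(E)\le2M_y^2\,\pi(E)+\pi^y(G^c). \tag{14}
$$

*Removing the dependence on site $i$.* For each $y$ choose a set $S_y$ whose Dirichlet form under $\pi^y$ is below $\zeta$, with $\mathfrak m(\pi^y)-\zeta\le\pi^y(S_y)\le1/2$. Let

$$
S_y'=\{\omega_{-i}:\pi^y(S_y\mid\omega_{-i})>1/2\}.
$$

Then $\pi^y(S_y\triangle S_y')\le2\zeta$. Write $S=\{\omega\in S_Y\}$ and $S'=\{\omega_{-i}\in S'_Y\}$.

For $j\notin U\cup\{i\}$, the kernel $q_j$ is the same for $\pi$ and $\pi^y$. Hence $\pi[(\mathbf 1_{S'}-q_j\mathbf 1_S)^2]\le6\zeta$. By (13), the same expectation under $\pi^\times$ is at most $C\sqrt\zeta$.

For each fixed value of $\omega_i$, the function $q_j\mathbf 1_S$ does not depend on $\omega_j$. Conditional expectation is the best predictor with that property. Summing over $j$, we conclude that $e_y=\mathcal E(\mathbf 1_{S_y'})$, computed under $\pi$, satisfies $\pi^\times(e_Y)\le Cn\sqrt\zeta$.

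Rounding a nearly optimal set for $\pi$ in the same way gives an event $S_\star$ that depends only on $\omega_{-i}$. It satisfies $|\pi(S_\star)-\mathfrak m(\pi)|\le3\zeta$ and $\mathcal E(\mathbf 1_{S_\star})\le3n\zeta$.

*Absorbing the new traps.* Call $y$ regular if

$$
M_y\le\zeta^{-1/100},\qquad e_y\le\zeta^{1/4},\qquad \pi^y(G^c)\le\zeta^{1/2}.
$$

By Lemma 1, Markov's inequality and (13), $Y$ is regular with $\pi$-probability at least $1-\zeta^{1/9}$.

Let $y$ be regular. The Dirichlet form of indicators is subadditive under unions. So by (12), either $S_\star\cup S_y'$ or its complement has $\pi$-measure at most $\mathfrak m(\pi)+C\zeta^{1/4}$.

In the second case $\pi((S_y')^c)\le3\zeta^{1/20}$. Then (14) gives $\pi^y(S_y')>3/4$, which contradicts $\pi^y(S_y)\le1/2$.

So the first case holds, and $\pi(S_y'\setminus S_\star)\le C\zeta^{1/4}$. By (14), $\pi^y(S_y)\le\pi^y(S_\star)+\zeta^{1/5}$. Average over $y$, using $\mathbb E_\pi\pi^Y(S_\star)=\pi(S_\star)$. ∎

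**Proposition 1.** *Suppose that Assumption 1 holds and $\delta\log(2n)\le c_1$. There is $t\le C/\delta$ such that, for all $O$ and $U$, the following holds with probability at least $1-e^{-c/\delta}$. The measure $\pi=\pi_{O,U}$ satisfies $\pi(G^c)\le e^{-c/\delta}$ and*

$$
\pi|e^{-t\mathcal L}f-\pi f|\le e^{-c/\delta}\qquad\text{for all }0\le f\le1.
$$

*Proof.* Reveal the endpoints in $O$ one at a time, and then the histories in $U$. Stop if the current measure violates a hypothesis of Lemma 7, with $G$ defined by the endpoints revealed so far.

By Lemmas 6 and 7, the trapped mass of the last measure reached has expectation at most $\zeta^{1/4}+2n\zeta^{1/10}$. By Markov's inequality, a violation occurs with probability at most $(2n+1)\zeta+3n\zeta^{1/20}$. If none occurs, apply (11). Replacing the optimal constant there by $\pi f$ costs a factor of at most two. ∎

### 4.3 Verification of the Finite-Size Condition

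Constants may now depend on $D$, but not on $k$. Under Assumption 2, the term $\ell_i$ in (4) involves only sites within one cell of $i$. So $P$ is a Markov field of range two cells. For $L\ge2$, the quantity $\Delta_B^{O,U}$ is a function of $\omega_{B^{(2)}}$.

Define the *local model* of $B$ by freezing the sites outside $B^{(3)}$ at their initial letters. It has at most $n'=k(7L)^D$ sites. It satisfies Assumption 1 once the frozen fields are absorbed into $\phi_i$.

Drive the local and full models with the same clocks. Let $F_B$ be the event that $B^{(3)}$ contains $L$ rings at increasing times, with consecutive rings at most one cell apart. Tracing a discrepancy backward in time shows that the two models agree on $B^{(2)}$ outside $F_B$. If $C_0$ is large and $L\ge C_0k$, then

$$
\Pr(F_B)\le n'\,(3^Dka\Lambda e^\Lambda T)^L/L!\le\Delta_\star/6 . \tag{15}
$$

**Proposition 2.** *If $c_0$ is small enough, the hypotheses of Theorem 1 imply the finite-size condition $(L,\Delta_\star)$ for some $L\ge C_0k$ that does not depend on $n$ or $\mathbf x$.*

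*Proof.* Since $\delta$ is only an upper bound, we may take $\delta=c_0/\log(2k)$. Put $L=k\lceil\delta^{-2}\rceil$. As $c_0\to0$, both $\delta$ and $\delta\log(2n')$ tend to zero uniformly in $k$. So $L\ge C_0k$, and Proposition 1 applies to the local model.

The first conditional law in (7) is the same function in the two models. The second differs between them by at most $2\Pr(F_B)$ on average. Thus $\mathbb E\Delta_B^{O,U}$ exceeds its value in the local model by at most $3\Pr(F_B)\le\Delta_\star/2$. We now work in the local model, and we may assume that $O,U\subseteq B^{(1)}$.

Let $\mathcal G$ be generated by the histories outside $B^{(1)}$. Couple the sites of $B\setminus U$ one at a time. This bounds $\mathbb E\Delta_B^{O,U}$ by a sum of at most $n'$ terms of the form

$$
\mathbb E\int\mu_i^\circ(du)\;\pi\Big|\pi[\rho_i(u)\mid\mathcal G]-\pi[\rho_i(u)]\Big|. \tag{16}
$$

Here $\pi=\pi_{O,U'}$, and $U'$ consists of $U$ and the sites preceding $i$.

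For fixed $u$, put $f=\min\{1,e^{-w(u)}\rho_i(u)\}$. This function depends only on sites within two cells of $B$. By (9) and $\mu_i^\circ(\rho_i)=1$, replacing $\rho_i(u)$ by $e^{w(u)}f$ changes (16) by at most $2P(G^c)$.

Let $\mathcal L'$ update only the sites in $B^{(1)}$. Then $\pi[f\mid\mathcal G]=\pi[e^{-t\mathcal L'}f\mid\mathcal G]$. Run the two continuous-time samplers with the same randomness. They can differ on the sites determining $f$ only if there are $m=\lceil L/4\rceil$ updates at increasing times, with consecutive ones at most two cells apart. For $t$ as in Proposition 1,

$$
\|e^{-t\mathcal L}f-e^{-t\mathcal L'}f\|_\infty\le n'(5^Dkt)^m/m!\le n'e^{-1/\delta}.
$$

On the event of Proposition 1 we therefore have $\pi|\pi[f\mid\mathcal G]-\pi f|\le e^{-c/\delta}+n'e^{-1/\delta}$. Off that event, the integral in (16) is at most $2$.

Integrate over $u$ using Lemma 1. The sum of the terms (16) is at most $Cn'(e^{-c/\delta}+n'e^{-1/\delta})$, which is below $\Delta_\star/2$ when $c_0$ is small. ∎

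### 4.4 Proof of Theorem 3: Mixing

Assume the finite-size condition and fix $O$. The condition concerns boundary histories that a sequential coupling has not yet revealed. The revealed data may therefore predict a failure that the full configuration does not bear out. We deal with this by checking each such prediction immediately.

**Lemma 8.** *Let $\Delta_\star$ be small enough in terms of $D$. Let $U$ be a union of blocks, and let $B_0$ be another block. Given the endpoints in $O$ and the histories in $U$, there is a coupling $(\omega,\omega')$ of two copies of $\pi_{O,U}$ with these properties.*

1. *The restrictions $\omega_{B_0}$ and $\omega'_{B_0}$ are independent. Given both, each copy has its own conditional law $\pi_{O,U\cup B_0}$.*
2. *The copies agree outside a connected union of at most $C(\sigma+1)$ blocks containing $B_0$. Averaged over the data, the random integer $\sigma$ satisfies $\Pr(\sigma\ge s)\le Ce^{-cs}$.*

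*Here $c$ and $C$ depend only on $D$.*

*Proof.* Put $\epsilon_D=9^{-D}/32$. Call a block $B$ *bad* for $\omega$ if $\Delta_B^{O,V}(\omega)>\epsilon_D$ for some union of blocks $V$. Only $V\cap B^{(1)}$ matters, so $P(B\text{ is bad})\le2^{3^D}\Delta_\star/\epsilon_D$.

If $B$ is bad, then either $F_B$ occurs or $B$ is bad for the histories of the local model. This last pair of events depends only on the clocks in $B^{(3)}$. By (15), their union has probability at most $p=2^{3^D}\Delta_\star/\epsilon_D+\Delta_\star$. Passing to a residue class of blocks modulo $7$ gives, for every finite set $\Gamma$ of blocks,

$$
P(\text{all blocks of }\Gamma\text{ are bad})\le p^{|\Gamma|/7^D}. \tag{17}
$$

*The exploration.* We maintain a set $V$ of revealed blocks and a subset $\mathcal C\subseteq V$ such that the copies agree on $V\setminus\mathcal C$. Each new part of a copy is drawn from its conditional law given that copy's revealed part. Hence, given the joint past, each copy always has its own law $\pi_{O,V}$.

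First reveal $B_0$ independently in the two copies, and set $V=U\cup B_0$ and $\mathcal C=B_0$. While there is an unrevealed block $B$ at distance exactly two from $\mathcal C$, examine the first such block as follows.

- Suppose that in each copy the conditional probability that $B$ is bad is at most $\epsilon_D$. The copies agree on $V\cap B^{(1)}$, so the second measure in (7), with $U=V$, is the same for both. By convexity, each conditional law of the histories in $B$ is within $2\epsilon_D$ of that measure. Reveal $B$ by a maximal coupling. If the copies differ there, add $B$ to $\mathcal C$ and call the step a *failure*. A failure has conditional probability at most $4\epsilon_D$.
- Otherwise, reveal the rest of $B^{(2)}$ independently in the two copies, and add $B^{(2)}$ to $\mathcal C$. Call this step an *audit*. It determines whether $B$ is bad. With conditional probability at least $\epsilon_D$, it finds $B$ bad for one of the copies.

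Let $\sigma$ be the number of steps. When the exploration ends, the copies agree on all blocks at distance two from $\mathcal C$. By the Markov property, the unrevealed blocks farther away have the same conditional law in both copies. Draw them identically, and then draw the remaining blocks independently. The copies now agree at distance more than one from $\mathcal C$.

*The number of steps.* Every examined block is within distance four of $B_0$, or of a block at which an earlier failure or audit occurred. The blocks within distance four of $B_0$ or of an examined block thus form the connected set required in property 2.

Suppose that $\sigma\ge s\ge4\cdot9^D$. Let the first $s$ steps contain $N_F$ failures and $N_A$ audits. Then $s\le9^D(1+N_F+N_A)$.

By a binomial tail bound, $N_F\le8\epsilon_Ds$ except with probability $e^{-cs}$. In that case $N_A\ge16\epsilon_Ds$. By a second binomial bound, except with probability $e^{-cs}$, the first $\lceil16\epsilon_Ds\rceil$ audits find at least $8\epsilon_D^2s$ bad blocks. So at least $4\epsilon_D^2s$ of the first $s$ examined blocks are bad for the same copy.

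Together with $B_0$, these $s$ blocks form a set that is connected under steps of length at most four. There are at most $C^s$ such sets. Averaged over the data, each copy has law $P$. By (17), the last event therefore has probability at most

$$
2\,(2C)^s\,p^{4\epsilon_D^2s/7^D}.
$$

This is at most $2e^{-s}$ if $\Delta_\star$ is small. ∎

From now on constants may also depend on $k$ and $L$.

*Proof of (6).* Let $\pi=\pi_{O,\emptyset}$, and let $s$ be a large integer. List the nonempty blocks as $B_1,B_2,\dots$. Decompose the variance along the martingale that reveals them in this order. Property 1 of Lemma 8 and Jensen's inequality give

$$
\operatorname{Var}_\pi f\le\tfrac12\sum_j\mathbb E_j\big(f(\omega)-f(\omega')\big)^2 .
$$

Here $\mathbb E_j$ refers to the coupling with $B_0=B_j$ and $U=B_1\cup\dots\cup B_{j-1}$, conditional only on the endpoints in $O$.

*Covering the disagreements.* If $\sigma<s$, the disagreements lie in a connected set of at most $Cs$ cells. A walk of length $Cs$ visits all these cells. Cut it into pieces of length $\lceil\log s\rceil$. This covers the set by a connected union of at most $Cs/\log s$ cubes from a fixed grid of side $\lceil\log s\rceil$.

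Let $\mathscr S_j$ be the family of such unions that contain $B_j$. It has at most $e^{Cs/\log s}$ members, each with at most $Cs(\log s)^{D-1}$ sites.

Write $E_Af=\pi(f\mid\omega_{A^c})$. If the copies agree outside $A$, then $E_Af(\omega)=E_Af(\omega')$. Therefore

$$
\operatorname{Var}_\pi f\le2\sum_j\sum_{A\in\mathscr S_j}\|f-E_Af\|^2+\sum_j\Pr\nolimits_j(\sigma\ge s). \tag{18}
$$

*Ordering one set.* Fix $A\in\mathscr S_j$, with $v$ sites, and put $g=\lceil v^{1/(D+1)}\rceil$. By averaging over shifts, there is a grid of boxes of side $g$ for which at most $Cv/g$ sites of $A$ lie within two cells of another box. List $A$ box by box as $i_1,\dots,i_v$.

Let $Z_m$ be the set of sites within one cell of both $\{i_1,\dots,i_m\}$ and $\{i_{m+1},\dots,i_v\}$. Then

$$
|Z_m|\le C(v/g+g^D)\le Cs^{1-1/(D+2)}.
$$

Let $\mathcal B_A$ be the event that $\sum_{l\in Z_m}w(\omega_l)>8(D+2)s/\log s$ for some $m$. The sum is at most $|Z_m|$ plus a Poisson variable of mean $C|Z_m|$. So $P(\mathcal B_A)\le ve^{-2s}$ for large $s$.

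*Paths within one set.* Draw $\omega\sim\pi$, and draw $\omega'$ conditionally independently given $\omega_{A^c}$. Exchange their histories at $i_1,\dots,i_m$, and let $\omega^m$ be the first member of the resulting pair.

The exchange preserves the product reference measure. It changes $W(\omega)+W(\omega')$ only through the terms indexed by $Z_m$. On the event that neither copy lies in $\mathcal B_A$, the law of $\omega^m$ is therefore at most $e^{Cs/\log s}\pi$. Also

$$
|f(\omega)-f(\omega')|\le\sum_{m=1}^v\big(|\partial_{i_m}f|(\omega^{m-1})+|\partial_{i_m}f|(\omega^m)\big).
$$

Squaring and taking expectations gives

$$
\|f-E_Af\|^2\le2v\,e^{Cs/\log s}\sum_{i\in A}\|\partial_if\|^2+\pi(\mathcal B_A).
$$

Each site belongs to $A$ for at most $e^{Cs/\log s}$ pairs $(j,A)$. Substituting in (18), we obtain

$$
\operatorname{Var}_\pi f\le e^{Cs/\log s}\mathcal E(f)+X,
$$

where $X\ge0$ depends only on the endpoints and $\mathbb EX\le Cne^{-cs}$. Take $s=\lceil C\log(n/\eta)\rceil$, so that $\mathbb EX\le\eta^2$. Markov's inequality proves (6).

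Finally, the operator $\mathsf K=I-\mathcal L/n$ has spectrum in $[0,1]$. Hence $\operatorname{Var}(\mathsf Kf)\le\operatorname{Var}f-\mathcal E(f)/n$. Iterating this with (6) gives

$$
\operatorname{Var}_\pi(\mathsf K^Mf)\le e^{-M/(n\tau)}+\eta\qquad(0\le f\le1). \tag{19}
$$

The total variation bound follows by Cauchy–Schwarz. ∎

### 4.5 Proof of Theorem 3: The Likelihood Estimator

Put $\eta'=(\epsilon\eta/n)^{C_1}$, where $C_1$ is a large constant. Let

$$
w_\star=C\log(n/\eta')/\log\log(16n/\eta'),
$$

and let $E$ be the event that $w(\omega_l)\le w_\star$ for all $l$. Poisson tails give $P(E^c)\le\eta'^2$. Let $E_m$ be the same event with site $m$ omitted.

Let $\mathcal Y$ consist of those $\mathbf y$ for which the following hold for every $m$:

- $\pi_m$ satisfies (6) with $\eta'$ in place of $\eta$;
- $\pi_m(E^c)\le\eta'$;
- $p_m\ge\eta/(2an)$.

The complement of $\mathcal Y$ has probability at most $2(n+1)\eta'+\eta/2\le\eta$. Fix $\mathbf y\in\mathcal Y$.

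On $E_m$, the terms of $W$ that involve $\omega_m=u$ have total size at most $C(w(u)+w_\star)$. By Lemma 1, $R_m$ is then within a factor $e^{Cw_\star}$ of $\mu_m(\omega_m(T)=y_m)$. We have $p_m=\pi_{m-1}(R_m)$ and $p_m\ge2\eta'$. It follows that

$$
1/\tau_0\le R_m/p_m\le\tau_0\quad\text{on }E_m, \tag{20}
$$

where $\tau_0=\tau(n/\eta')$, after enlarging the constant in $\tau$ if necessary. Choose

$$
N=\lceil400\,n\tau_0/\epsilon^2\rceil,\qquad M=\lceil n\tau_0\log(1/\eta')\rceil .
$$

For the analysis, let $\tilde R_m$ be $R_m$ rounded down to a power of $1+\epsilon/(8n)$ on $E_m$, and zero elsewhere. By (20) it takes at most $Cn\tau_0/\epsilon$ values.

Suppose that stage $m$ starts from $\pi_{m-1}$. After step 2, the state has density $p_m/R_m$ with respect to $\pi_m$. This density is at most $\tau_0$ on $E_m$. Apply (19) separately on the event that $\tilde R_m$ takes each nonzero value. We find that the joint law of $\tilde R_m$ and the final state of the stage is within $Cn\tau_0^2\sqrt{\eta'}/\epsilon$ of $\operatorname{Law}(\tilde R_m)\otimes\pi_m$ in total variation.

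Sum this bound over the $Nn$ stages. We can couple the algorithm with an ideal experiment in which every stage starts from a fresh exact sample. The rounded records agree and are all nonzero, except with probability $Cn^3\tau_0^3\sqrt{\eta'}/\epsilon^3$. Since $\tau_0=(n/\eta')^{o(1)}$, this is at most $1/20$ when $C_1$ is large.

In the ideal experiment the records are independent. The mean of $\tilde R_m$ lies between $(1-\epsilon/(4n))p_m$ and $p_m$. By (20), the product of the averages has relative variance at most

$$
(1+2\tau_0/N)^n-1\le\epsilon^2/100.
$$

By Chebyshev's inequality, it is within relative error $\epsilon/4$ of its mean with probability at least $0.84$. Undoing the rounding changes the product by a factor of at most $e^{\epsilon/8}$. So $\hat p$ has relative error at most $\epsilon$ with probability above $3/4$. The stated bounds on $N$ and $M$ follow on enlarging the constant in $\tau$ once more.

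This proves Theorem 3. With Proposition 2, it proves Theorems 1 and 2. ∎

The same density bound shows that, with high probability, every configuration visited lies in $E$. Each update then involves only $O(\log(n/\epsilon\eta))$ jump times.

## 5. Conclusion

Under diffuse dependence on a contact structure of fixed dimension, the likelihood of typical data can be approximated with polynomially many single-site updates at any fixed divergence time. In this class the restriction $r\le\sqrt n$ of [14] is unnecessary, and so is any bound on the size of clusters of mutations. The algorithm uses only forward simulation and the single-site conditional laws already used for path sampling.

The results have several limits. The threshold $c_0$ is very small when $\beta$ or $T$ is large, and we do not claim that fitted protein potentials meet it. The constant in $\tau$ is large, so the bounds describe scaling rather than practical sample sizes. Nothing is claimed for exceptional $\mathbf y$, or for data from a substantially different model. Strong pairwise effects such as CpG hypermutability are covered only conditionally, through Theorem 3.

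Two questions remain open here. One is whether Assumption 2 can be replaced by a bound on the degree of the contact graph. Proposition 1 needs no geometry, but the passage to large $n$ does. The other is whether Corollary 1 can be made uniform in the number of leaves.

## Appendix A. Moment and Concentration Bounds

### A.1 Proof of Lemma 1

Put $\Lambda'=\Lambda e^\Lambda$, and consider a history from $x_i$ to $b$. Starting at $x_i$, select the last jump out of the current letter, and repeat until $b$ is reached. No letter recurs, so at most $a-1$ jumps are selected. They form a history from $x_i$ to $b$, which we call the skeleton.

The original history is determined by its skeleton and by the times and target letters of its $m$ other jumps. Its density is at most $\Lambda'^m$ times the product of the rates of the selected jumps. That product is at most $e^{a\Lambda'T}$ times the density of the skeleton. Integrating out the other jumps gives

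$$
\mu_i(e^{\lambda w};\,\omega_i(T)=b)\le e^{\lambda a}e^{a\Lambda'T}\sum_{m\ge0}\frac{(e^\lambda a\Lambda'T)^m}{m!}\;\mu_i(\omega_i(T)=b).\qquad∎
$$

### A.2 Proof of Lemma 3

We may assume that $\delta$ is small. Call an event *likely* if it fails with probability at most $C'ne^{-c'/\delta}$, where the constants may depend on the tolerances chosen. We use two scalar inequalities.

- Bernstein's inequality applies to weighted sums of independent variables with bounded exponential moments. If the weights total at most $C$ and are each at most $C\delta$, then any fixed deviation from the mean has probability at most $2e^{-c'/\delta}$.
- Let a martingale start at zero, with jumps bounded by $j_0$ and predictable variation bounded by $v$. Its absolute value reaches $\theta$ with probability at most $2\exp\{-\theta^2/(2v+2j_0\theta)\}$ [21].

*Scalar conditions.* Since $w(\omega_l)\le1+n_l$, the last two conditions of (G1) are likely. Under $P$, the sum in (G2) is a martingale in $t$ whose jumps and predictable variation are at most $C\delta$. So (G2) is likely.

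Construct $\bar\omega\sim\mu$ from the same clocks as $\omega$, and fix $\theta'>0$. Apply Bernstein's inequality to the fields of $\bar\omega$ on a time grid of mesh $\theta'$, and to the weighted numbers of rings between grid points. It is likely that every field of $\bar\omega$ stays within $C\theta'$ of its mean $\bar h_i$.

Put

$$
V_i(t)=\sum_l\hat\alpha_{il}\mathbf 1\{\omega_l\text{ and }\bar\omega_l\text{ have differed by time }t\},\qquad V=\max_iV_i.
$$

On the preceding event, each site develops its first discrepancy at rate at most $C(\theta'+V(t))$. The compensated process of $V_i$ has jumps and predictable variation at most $C\delta$. It is therefore likely that

$$
V(t)\le\theta'+C\int_0^t(\theta'+V(s))\,ds\qquad\text{for all }t\le T.
$$

Gronwall's inequality gives $V(T)\le C\theta'$. Taking $\theta'$ small proves the first condition of (G1).

*Operator sums.* Let $\nu_i$ be the sum of the at most $a$ endpoint-conditioned versions of $\mu_i$, and let $\mathcal H=\bigoplus_iL^2(\nu_i)$. Suppose that $X_l(u)$ are self-adjoint operators on $\mathcal H$ whose $(i,j)$ blocks have Hilbert–Schmidt norm at most $Cw(u)\hat\alpha_{il}\hat\alpha_{lj}$. We claim that, for every fixed $\theta''>0$, it is likely that

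$$
\Big\|\sum_l\big(X_l(\omega_l)-\mu_lX_l\big)\Big\|\le\theta''. \tag{21}
$$

Put $Y_l=X_l(\bar\omega_l)\mathbf 1\{w(\bar\omega_l)\le w_0\}$. By the Schur test, replacing each $X_l(\omega_l)$ by $Y_l$ changes the sum by at most

$$
Cw_0V(T)+C\max_i\sum_l\hat\alpha_{il}(1+n_l)\mathbf 1\{1+n_l>w_0\}.
$$

The sum of the means changes by at most $C\,\mathbb E[1+n_1;\,1+n_1>w_0]$. Choose $w_0$ large and then $\theta'$ small. It is likely that these changes total at most $\theta''/2$.

The $Y_l$ are independent, and $\sum_j\hat\alpha_{lj}^2\le C\delta$. Hence $\|\sum_lY_l^2\|\le Cw_0^2\delta$ and $\operatorname{tr}\sum_lY_l^2\le Cnw_0^2\delta$.

For fixed self-adjoint matrices $Y_l$, independent uniform signs $s_l$ and an integer $p\ge1$, the matrix Khintchine inequality [12] states that

$$
\mathbb E\operatorname{tr}\Big(\sum_ls_lY_l\Big)^{2p}\le(2p)^p\operatorname{tr}\Big(\sum_lY_l^2\Big)^p.
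$$

It extends to Hilbert–Schmidt operators by finite-rank approximation. After symmetrization it gives

$$
\mathbb E\Big\|\sum_l(Y_l-\mathbb EY_l)\Big\|^{2p}\le n(Cpw_0^2\delta)^p.
$$

Markov's inequality, with $p$ a small multiple of $1/\delta$, proves (21).

*Condition (G3).* We have $|K_{ij}(u,v)|\le C\hat\alpha_{ij}(w(u)+w(v))$. By Lemma 1, $K$ defines a compact operator of norm at most $C$ on $\mathcal H$.

Let $R$ and $R^\circ$ be multiplication by $d\mu_i/d\nu_i$ and $d\mu_i^\circ/d\nu_i$ in component $i$. Both lie between $0$ and $I$. Component $l$ of $R^\circ$ depends only on $\omega_l$, and its mean under $\mu_l$ is component $l$ of $R$. Two applications of (21) show that it is likely that

$$
\|K^\omega-K\|\le\lambda_0,\qquad\|K(R^\circ-R)K\|\le\theta''.
$$

Lemma 2 says that $R^{1/2}KR^{1/2}\le(1-3\lambda_0)I$. To prove (G3), it suffices to show that $(R^\circ)^{1/2}K(R^\circ)^{1/2}\le(1-2\lambda_0)I$.

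Suppose that this last operator has a unit eigenvector $g$ with eigenvalue $\lambda>1-2\lambda_0\ge1/2$. Put $z=K(R^\circ)^{1/2}g$. Then $(R^\circ)^{1/2}z=\lambda g$, so $\|z\|\ge\lambda$ and $KR^\circ z=\lambda z$. It follows that $\|KRz-\lambda z\|\le\theta''$.

Multiplying by $R^{1/2}$ and using Lemma 2 gives $\|R^{1/2}z\|\le\theta''/\lambda_0$. Hence

$$
\tfrac14\le\lambda\|z\|\le\theta''+C\theta''/\lambda_0 .
$$

This is impossible when $\theta''$ is small. ∎

## Appendix B. Proof of Lemma 4

No constant in this appendix depends on $\theta$. The indices $i$ and $j$ range over sites outside $U$.

### B.1 One Site

Fix $\omega\in G$ and replace $\omega_i$ by $u$. By (G1), $|\ell_i(u,h_i)|\le C\theta w(u)$.

Expand the other terms of $W$ to first order. The remainders total at most $C\sum_lw(\omega_l)\alpha_{li}^2\le C\delta$. Up to a constant in $u$, the linear term is $\sum_l\ell_l'(\omega_l,h_l)[J_{li}(u(\cdot-))]$. The history $u$ is constant on each of $w(u)$ intervals, so (G2) bounds this term by $2\theta w(u)$.

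Thus $\rho_i$ is proportional to $e^{\xi}$, with $|\xi|\le C\theta w$. Lemma 1 and Jensen's inequality give $|\log\mu_i^\circ(e^\xi)|\le C\theta$. This proves (9).

### B.2 The Bochner Identity

Fix $i\ne j$ and condition on all other sites. Write the joint law of the two histories as $e^{\psi(u,v)}$ times the product of its marginals. Let $\nabla_if(u)$ be the change in $f$ when $\omega_i$ is replaced by $u$. Then

$$
\langle\partial_if,\partial_jf\rangle=\pi\iint\nabla_if(u)\nabla_jf(v)\,q_i(du)\,q_j(dv).
$$

Relative to the marginals, the measure on $(\omega_i,u,\omega_j,v)$ in this formula has density

$$
\exp\{\psi(\omega_i,\omega_j)+\psi(u,\omega_j)+\psi(\omega_i,v)\}.
$$

Let $\chi$ be the indicator that $\psi\le1$ at all four points of $\{\omega_i,u\}\times\{\omega_j,v\}$. After multiplication by $\chi e^{\psi(u,v)}$, the measure is invariant under the exchanges $\omega_i\leftrightarrow u$ and $\omega_j\leftrightarrow v$.

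As in [3, Lemma 2.1], the average of $\nabla_if\,\nabla_jf$ over these symmetries is one quarter of the squared mixed difference of $f$. Its integral is therefore nonnegative. With $r_{ij}=\chi e^{\psi(u,v)}-1$, we obtain

$$
\|\mathcal Lf\|^2\ge\mathcal E(f)-\pi(Q),\qquad Q=\sum_{i\ne j}\iint r_{ij}\,\nabla_if\,\nabla_jf\,dq_i\,dq_j. \tag{22}
$$

Since $|r_{ij}|\le2$, we always have $|Q|\le2n^2$.

### B.3 Two Sites

Fix $\omega\in G$. Put

$$
\kappa_{ij}=\alpha_{ij}+\alpha_{ji}+\sum_lw(\omega_l)\alpha_{li}\alpha_{lj},\qquad\mathsf w=w(u)+w(v).
$$

By (G1), the symmetric matrix $\kappa$ has entries at most $C\delta$ and row sums at most $C$. For a kernel $F(u,v)$, let $F^{\rm c}$ be the result of centering it in each variable under $\mu_i^\circ$ and $\mu_j^\circ$.

Superscripts $u$ and $v$ on a field indicate that $\omega_i$ or $\omega_j$ has been replaced. Define

$$
\begin{aligned}
\Gamma(u,v)={}&\ell_i(u,h_i^v)-\ell_i(u,h_i)+\ell_j(v,h_j^u)-\ell_j(v,h_j)\\
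&+\sum_{l\ne i,j}\big[\ell_l(\omega_l,h_l^{uv})-\ell_l(\omega_l,h_l^u)-\ell_l(\omega_l,h_l^v)+\ell_l(\omega_l,h_l)\big].
\end{aligned}
$$

All these fields are within $C\theta$ of their mean-field values. Apply Taylor's theorem, and note that centering removes functions of a single variable. This gives

$$
|\Gamma|\le C\kappa_{ij}\mathsf w,\qquad|\Gamma^{\rm c}-(K^\omega_{ij})^{\rm c}|\le C\theta\kappa_{ij}\mathsf w. \tag{23}
$$

The two-site law is proportional to $e^\Gamma\,q_i'\otimes q_j'$. Here $q_i'$ is the probability measure obtained by tilting $q_i$ by $\exp\{\ell_j(\omega_j,h_j)-\ell_j(\omega_j,h_j^u)\}$, and $q_j'$ is defined symmetrically. The exponent has size at most $C\delta w(\omega_j)\le C\theta$. So $q_i'$ and $q_j'$ also satisfy a bound of the form (9). We have

$$
\psi(u,v)=\Gamma(u,v)-\log q_j'(e^{\Gamma(u,\cdot)})-\log q_i'(e^{\Gamma(\cdot,v)})+\log(q_i'\otimes q_j')(e^\Gamma).
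$$

For any probability measure $q$,

$$
0\le\log q(e^\Gamma)-q(\Gamma)\le q(\Gamma^2e^{|\Gamma|}).
$$

Combine this with (9), (23), Jensen's inequality and Lemma 1. For all $u$ and $v$,

$$
|\psi|\le C\kappa_{ij}\mathsf w,\qquad|\psi-\Gamma^{\rm c}|\le C\theta\kappa_{ij}e^{\mathsf w}. \tag{24}
$$

By (G1), $\kappa_{ij}(w(\omega_i)+w(\omega_j))\le C\theta$. For small $\theta$, the first bound in (24) therefore shows that $\chi=0$ forces $\kappa_{ij}\mathsf w\ge c$. When $\chi=1$ we have $|e^\psi-1-\psi|\le\psi^2$. In both cases $|r_{ij}-\psi|\le C\kappa_{ij}^2\mathsf w^2$. Using (9) once more, we conclude that

$$
\Big|\sqrt{\rho_i(u)\rho_j(v)}\;r_{ij}(u,v)-(K_{ij}^\omega)^{\rm c}(u,v)\Big|\le C\theta\kappa_{ij}e^{2\mathsf w}. \tag{25}
$$

### B.4 Completion of the Proof

Put $g_i=\sqrt{\rho_i}\,\nabla_if\in L^2(\mu_i^\circ)$ and $g_i^{\rm c}=g_i-\mu_i^\circ(g_i)$.

By Lemma 1 and the Schur test, the errors in (25) form an operator of norm at most $C\theta$. The diagonal blocks of $K^\omega$ have norm at most $C\delta$. So on $G$, condition (G3) gives

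$$
Q\le(1-\lambda_0)\sum_i\|g_i^{\rm c}\|^2+C\theta\sum_i\|g_i\|^2.
$$

By (9), $\|\sqrt{\rho_i}-1\|\le C\theta$. Also $\langle g_i,\sqrt{\rho_i}\rangle=q_i(\nabla_if)$. Therefore

$$
\|g_i^{\rm c}\|^2\le\operatorname{Var}_{q_i}f+C\theta\|g_i\|^2 .
$$

Under $\pi$, the sums $\sum_i\operatorname{Var}_{q_i}f$ and $\sum_i\|g_i\|^2$ have means $\mathcal E(f)$ and $2\mathcal E(f)$. Hence

$$
\pi(Q)\le(1-\lambda_0+C\theta)\,\mathcal E(f)+2n^2\pi(G^c).
$$

Choose $\theta$ so that $C\theta\le\lambda_0/2$, and substitute in (22). This proves (10). ∎
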